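# An Exact Transform Method for Multiuser Bit Loading with Arbitrary Power Tables and a Nearly Linear Exponent in the Number of Users

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the margin adaptive (MA) and rate adaptive (RA) bit loading problems for $K$ users, with the total power as objective or as budget. Each subcarrier has an explicit table of bit vectors, with at most $b$ bits per user and arbitrary powers. This covers crosstalk, exclusive subcarrier assignment and nonconvex modulation tables. We give a randomized method that transforms solutions of continuous problems into an integer loading that is exactly optimal with probability at least $1/2$. Its running time is $2^{O(K\log^2K)}(b+1)^{O(K)}$ times a fixed polynomial in the input length. The earlier bounds of this form known to us have an exponent quadratic in $K$.

Keywords: Multiuser Bit Loading, Multiple-Choice Integer Program, Optimal Integer Solution, Computational Complexity

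## 1. Introduction

In a multicarrier system, a loading algorithm decides how many bits each subcarrier carries. For one user and the power law $a_i(2^x-1)$, Chung and Kim [1] showed that sorting the fractional parts of the continuous optimum gives the integer optimum. Their argument depends on convexity and on having a single rate constraint. Both are lost when $K$ users share the subcarriers, whether exclusively [2] or with crosstalk [3]. The usual Lagrangian methods then solve a continuous relaxation, which can have a duality gap for finitely many subcarriers [4].

Two kinds of exact method are available for $N$ subcarriers with at most $b$ bits per user on each. Dynamic programming over rate vectors has $(Nb+1)^K$ states. Proximity and $n$-fold integer programming methods [5-7] are polynomial in $N$ with a fixed degree, but carry a factor $(Kb)^{O(K^2)}$. Rohwedder and Węgrzycki [8] took this quadratic exponent as a hardness hypothesis, already for tables with two entries. For $K=1$, Pawlewicz [9] handles arbitrary tables in linear time plus $O(b^4)$. For a fixed number of equations, Chen, Mao and Zhang [10] removed the quadratic exponent of the coefficient size for linear integer programs with bounded variables.

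Our goal is an exponent nearly linear in $K$ for arbitrary tables. Such tables cause a difficulty that two-entry tables do not. Deleting one of two entries settles a subcarrier, which then leaves the problem. Deleting one of many entries does not. The continuous problem therefore retains an unknown set of subcarriers on which the optimal entry has been lost, and these distort its prices.

We show that good prices can still be obtained from continuous problems with random right-hand sides. A small probability of success is compensated by a corresponding decrease in the number of remaining right-hand sides.

Several ingredients come from elsewhere. Reserves of variables and lifts to higher dimension are used in the line of work of [10], and are related to the structure theory of subset sums [11]. Covering by dissociated sets follows Chang [12], and our choice of radius follows Seymour [13].

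Section 2 states the problems and the main theorem. Section 3 collects lattice lemmas. Section 4 presents and analyzes the method for MA, and Section 5 treats RA.

## 2. Multiuser Bit Loading Problems

Let $S=\{1,\dots,N\}$ index the subcarriers. Subcarrier $i$ has its own nonempty table $O_i$ of *formats*. A format $o$ carries a bit vector $a(o)\in\{0,\dots,b\}^K$ and needs a rational power $c(o)$.

In OFDMA, each $a(o)$ has at most one nonzero coordinate. With crosstalk, the table lists the bit vectors that the subcarrier can support under the spectral masks, together with their least total powers. We assume nothing about the tables.

Problem (MA):

$$\min\ \sum_{i\in S}c(o_i)\qquad s.t.\quad \sum_{i\in S}a(o_i)=R,\quad o_i\in O_i .$$

Problem (RA):

$$\max\ \sum_{i\in S}\|a(o_i)\|_1\qquad s.t.\quad \sum_{i\in S}c(o_i)\le P,\quad \sum_{i\in S}a(o_i)\ge R,\quad o_i\in O_i .$$

A *loading* chooses one format per subcarrier. A *continuous loading* chooses a probability distribution on each table. Functions of formats extend to continuous loadings by taking expectations and summing over subcarriers. We write $x_J$ for the restriction of $x$ to $J\subseteq S$.

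**Theorem 1:** There is a randomized algorithm for MA with running time
$$2^{O(K\log^2K)}(b+1)^{O(K)}n^{O(1)},$$
where $n$ is the binary input length and all implied constants are absolute. It returns only feasible loadings. If MA is feasible, it returns an optimal loading with probability at least $1/2$.

Logarithms are to base 2. Let $L$ be the least power of two that is at least $\max\{L_0,\,2K\log(2Kb)\}$, where $L_0$ is a sufficiently large absolute constant. Put

$$g=L^{27\log L},\quad r=g^{13},\quad k=L^5r,\quad \delta=\frac1{8g^2},\quad D=K+\Big\lceil \frac{4L}{\log g}\Big\rceil .$$

Then $D<L$, and $g$ exceeds every fixed power of $L$ that occurs below. Moreover,

$$K\log g+L=O\big(K\log^2K+K\log(b+1)\big).\tag{1}$$

Among formats of a subcarrier with equal bit vectors, keep only a cheapest one. Scale the powers to integers and number all formats $1,\dots,n_0$. With $\tau=2^{L+2}$, replace $c(o)$ by $\tau^{n_0+1}c(o)+\tau^{o}$. Every new optimum is an old optimum, and

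$$\sum_o\lambda_oc(o)\ne0\quad\text{for all integers }|\lambda_o|\le 2^L\text{ that are not all zero.}\tag{2}$$

## 3. Lattice Lemmas

We use two published results.

*Flatness* [14]. If a convex body in an $s$-dimensional space contains no point of a full-rank lattice, then some nonzero linear functional, integral on the lattice, varies by $O(s^2)$ on the body.

*Barycentric bases* [15]. Given linear optimization over a compact set spanning $\mathbb R^s$, polynomially many calls find a basis in the set in which every member has coefficients of absolute value at most 2.

### 3.1 A Measure of Progress

For a finite family $B$ of integer vectors, let $\langle B\rangle$ be the lattice it generates. A *basis* of $B$ is a maximal linearly independent subfamily. Let $\Delta(B)$ be the largest index of $\langle B_0\rangle$ in $\langle B\rangle$ over all bases $B_0$. If $\langle B\rangle$ is identified with $\mathbb Z^d$, this is the largest absolute determinant of a basis.

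Call $B'\subseteq B$ *full* if it has the same rank as $B$, the index of $\langle B'\rangle$ in $\langle B\rangle$ is less than $g$, and $B\subseteq g\cdot\mathrm{conv}(\pm B')$.

**Lemma 1:** Let $B$ have rank $d$, and let $B'\subseteq B$.

(a) $\Delta(B')\le\Delta(B)$.

(b) Suppose $B'$ has rank $d\ge1$ and the basis $B_0$ attains $\Delta(B')$. Then $\Delta(B)/\Delta(B')$ bounds the index of $\langle B'\rangle$ in $\langle B\rangle$, and the absolute coefficients of all members of $B$ in $B_0$. In particular, if $B'$ is not full, then $\Delta(B')\le d\Delta(B)/g$.

(c) Let $\theta$ be linear, and append to each $u\in B$ an integer within $\varepsilon$ of $\theta(u)$. If this raises the rank, the new family has $\Delta\le(d+1)\varepsilon\Delta(B)$.

**Proof:** For (a), extend a basis $B_0$ of $B'$ to a basis $B_1$ of $B$. Then $\langle B'\rangle/\langle B_0\rangle$ embeds in $\langle B\rangle/\langle B_1\rangle$. Part (b) follows from multiplicativity of the index and Cramer's rule. For (c), identify $\langle B\rangle$ with $\mathbb Z^d$. In a determinant of $d+1$ new vectors, subtract $\theta$ from the last row and expand along that row. □

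### 3.2 Lifts and Reserves

**Lemma 2:** Let $B$ have rank at most $L$ and $\Delta(B)\le2^L$, and let it be partitioned into groups. After at most $3Lg^3$ groups are deleted, there are lifts $\tilde u\in\mathbb Z^m$ of the remaining vectors, with $m\le2L$, and a linear map $\varphi$ with $\varphi(\tilde u)=u$. The lifts generate $\mathbb Z^m$ and have $\Delta\le2^L$. Every family $B'$ obtained from them by deleting at most $g^3$ further groups has the following properties.

(a) $B'$ contains a basis of $\mathbb R^m$ in which all lifts have coefficients of absolute value at most 2.

(b) If a linear functional $\theta$ is within $L^{-3}$ of an integer on every member of $B'$, then $|\theta-\theta_0|\le L^{-3}$ on $B'$ for some integral functional $\theta_0$.

**Proof:** Start from $B$, always identifying the generated lattice with some $\mathbb Z^m$. If some $B'$ has smaller rank, or at most half the current $\Delta$, replace the family by $B'$. Otherwise Lemma 1(b) shows that every $B'$ generates $\mathbb Z^m$ and satisfies (a).

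If (b) then fails for some $B'$, the nearest integers are not a linear function on $B'$. Pass to $B'$ and append them. The rank rises by one, and $\Delta$ is at least halved by Lemma 1(c).

There are at most $L$ halvings, and hence at most $2L$ decreases of rank. So the process stops within $3L$ rounds. □

**Lemma 3:** In Lemma 2, suppose $m\ge1$ and set aside fewer than $g$ groups. The other groups contain a *reserve* $G$ of at most $L^{14}$ lifts, from distinct groups, with the following property. If $e$ is a real combination of lifts whose absolute coefficients sum to at most $4L$, and $q=e+\frac12\sum_{\tilde u\in G}\tilde u$ is integral, then $q$ is a subset sum of $G$.

**Proof:** For $l=1,\dots,L^{12}$, choose a maximal family $G_l$ of lifts from distinct unused groups whose subset sums are all different. For $s$ of its members, counting lattice points in the coordinates of a basis of largest determinant gives $2^s\le2^L(2s+1)^{2L}$. Hence $|G_l|\le L^2$.

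Let $G$ be the union of the $G_l$, and let $B'$ consist of the groups still unused. By maximality, each member of $B'$ is a combination of each $G_l$ with coefficients in $\{0,\pm1\}$. The probability that a uniformly random subset of $G$ has sum $q$ is

$$\int_{\mathbb R^m/\mathbb Z^m}\cos(2\pi\,\theta\cdot e)\prod_{\tilde u\in G}\cos(\pi\,\theta\cdot\tilde u)\,d\theta .$$

Suppose $\theta$ is farther than $L^{-3}$ from the integers on some member of $B'$. Then it is farther than $L^{-5}$ from them on some member of each $G_l$. The integrand has absolute value at most $\exp(-L^2)$.

Every other $\theta$ has, by Lemma 2, a representative with $|\theta\cdot\tilde u|\le4L^{-2}$ for all lifts. Then $|\theta\cdot e|\le16/L$, so the integrand is positive.

Finally, consider those $\theta$ of absolute value at most $L^{-9}$ on a basis of largest determinant. This set embeds in the torus and has volume at least $L^{-19L}$. On it the integrand is at least $1/4$. Since $L^{-19L}/4>\exp(-L^2)$, the integral is positive. □

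A *grid point* is a point whose coordinates are multiples of $1/(8L^2)$.

**Lemma 4:** Let $C$ be compact and convex, of dimension $1\le d\le L$, and contain $d+1$ affinely independent integer points. Let $z\in C$, $\varepsilon=1/(4L)$ and $C'=\varepsilon z+(1-\varepsilon)C$. Then the relative interior of $C'$ contains at least one third as many grid points as $C$.

**Proof:** Take the $d$ edges at a vertex of the integer simplex, divide them by $8L^2$, and let $Q$ be the half-open parallelepiped they span. Translates of $Q$ tile the affine hull of $C$, with equally many grid points in each tile. The relatively open set $Q-Q$ lies in a translate of $\varepsilon C$.

Hence the tiles meeting $C$ lie in a translate of $(1+\varepsilon)C$. The tiles meeting a suitable translate of $(1-2\varepsilon)C$ lie in the relative interior of $C'$. By volume, the ratio of the counts is at least $((1-2\varepsilon)/(1+\varepsilon))^L\ge1/3$. □

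## 4. Transform Method for MA Problem

### 4.1 States and Their Continuous Problems

A *state of depth $j$* consists of:

- a nonempty set of *live* formats in every table;
- an extension $a(o)\in\mathbb Z^{K+j}$ of the bit vector of each live format;
- weight functions $\omega_1,\dots,\omega_j$ from the live formats to $[0,1/r]$.

At depth 0 all formats are live. Loadings of a state use only live formats.

A subcarrier is *active* if it has at least two live formats. To *freeze* it is to keep an arbitrary one of them. A *move* is a difference $a(o)-a(o')$ of two distinct live formats of one subcarrier. Let $V$ be the span of the moves, and let $d=\dim V$.

Put $\beta_j=(3L-j)L^7$. A continuous loading $x$ is *admissible* if $\omega_l(x)\le\beta_j$ for all $l$, and each of the first $K$ coordinates of $a(x)$ is within $\beta_jrb$ of that of $R$. Let $\Omega$ be the polytope of sums $a(x)$ of admissible $x$, and let $T$ be its set of grid points.

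For a right-hand side $t$, let $x_t$ minimize $c(x)$ over all continuous loadings with $a(x)=t$, admissible or not. For a price vector $\pi\in V$, define the *reduced power*

$$\rho_\pi(o)=\max_{o'}\big[c(o)-c(o')-\pi\cdot(a(o)-a(o'))\big]\ge0,$$

where $o'$ ranges over the live formats of the same subcarrier. For continuous loadings $x,x'$ of any common set of subcarriers,

$$\rho_\pi(x)-\rho_\pi(x')=c(x)-c(x')-\pi\cdot(a(x)-a(x')).\tag{3}$$

For $E>0$, let $\Pi(t,E)=\{\pi\in V:\rho_\pi(x_t)\le E\}$. Call $t$ *interior* if it lies in the relative interior of the set of all sums $a(x)$. In that case $\Pi(t,E)$ is bounded by (3), and has dimension $d$ by linear programming duality.

A barycentric basis of the vectors $(1,\pi)$ then gives $\pi_0,\dots,\pi_d\in\Pi(t,E)$. Every member of $\Pi(t,E)$ is an affine combination of these with coefficients in $[-2,2]$. Define

$$\omega_{t,E}=\frac1E\sum_{l=0}^d\rho_{\pi_l}.$$

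Since (3) is affine in $\pi$,

$$|\rho_\pi(x)-\rho_\pi(x')|\le2E\big(\omega_{t,E}(x)+\omega_{t,E}(x')\big)\qquad\text{for all }\pi\in\Pi(t,E).\tag{4}$$

Finally, fix a barycentric basis of the moves. Consider the functionals on $V$ whose values on this basis are multiples of $\delta/(2L)$, modulo those that are integral on all moves. Let $\Theta$ be a list of representatives that includes 0. Every functional on $V$ is within $\delta/2$, on all moves, of a member of one of these classes.

### 4.2 The Transform Method

For interior $t_1,t_2$, a number $E>0$ and $\theta\in\Theta$, a *reduction* produces a state of depth $j+1$ in three steps.

1. Put $\omega_{j+1}=\omega_{t_1,E}+\omega_{t_2,E}$, and delete the formats with $\omega_{j+1}>1/r$. A subcarrier that would lose all its formats is *blocked*. Freeze it instead, and reset $\omega_{j+1}$ to 0 on it.
2. Repeat the following $2k$ times. Take a barycentric basis of the current moves, and add moves outside the generated lattice until it contains them all. Call the result a *spanner*, and freeze the subcarriers that supply it.
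3. Freeze every subcarrier having a move on which $\theta$ is farther than $\delta$ from the integers. On each subcarrier fix a live format $o'$, and append to each live $a(o)$ the integer nearest to $\theta(a(o)-a(o'))$.

The reduction is *accepted* if the following hold.

- (A1) Step 3 freezes at most $k$ subcarriers.
- (A2) The remaining moves, in the old coordinates, are not full in the old family of moves, or the new coordinate raises their rank.
- (A3) Any two points of the new $\Omega$ that agree in the old coordinates differ by at most $2k$ in the new one.

**[Algorithm TF(MA)]**

Input: the tables and $R$.

Start from the state of depth 0.

while more than $L$ subcarriers are active do {

- Draw $t_1,t_2\in T$ and $\phi\in\{0,\dots,L^2\}$ uniformly and independently.
- Try all $\theta\in\Theta$ and all powers of two $E$ with $|\log E|$ bounded by a suitable fixed polynomial in $n$.
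- Among accepted reductions whose new grid set $T'$ has $|T'|\le2^\phi$, apply one with the largest $E$.
- Stop with failure if $T$ is empty, a drawn point is not interior, or no such reduction exists.

}

Choose any loading $X$ of the final state.

Output: a cheapest feasible loading from the original tables all of whose prefix sums are within $L^8rb$ of those of $X$ in each coordinate, if there is one. It is found by dynamic programming.

**Lemma 5:** A run makes at most $D$ reductions and takes time $2^{O(K\log g+L)}n^{O(1)}$. In every state, the moves have rank at most $L$ and $\Delta\le2^L$, and

$$|T|\le(g^{14}b)^Kg^{14j}\le2^{L^2}/g^{14}.$$

**Proof:** Initially $\Delta\le(Kb)^K\le2^L$ by Hadamard's inequality. By (A2) and Lemma 1, an accepted reduction either lowers the rank without increasing $\Delta$, or divides $\Delta$ by at least $\sqrt g$ while raising the rank by at most one. The second case occurs at most $2L/\log g$ times. This gives the bound $D$, and also $d\le K+2L/\log g$.

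It follows that a spanner has at most $2L$ moves, and that $|\Theta|\le(16Lg^2)^d2^L$. The representatives can be computed from a Smith normal form and chosen with values below $2^L$ in absolute value on the basis. All appended coordinates then have $O(L)$ bits.

Admissible continuous loadings of a state are admissible in all earlier states. The first $K$ coordinates of a grid point of $\Omega$ have at most $(g^{14}b)^K$ values. By (A3), each further coordinate has at most $16L^2k+1\le g^{14}$ values once the previous ones are fixed. This bounds $|T|$, and allows $T$ to be listed one coordinate at a time by linear programming.

The acceptance tests use linear programming and lattice computations. The final dynamic program has $(2L^8rb+1)^K$ states per subcarrier. □

### 4.3 Prices from Random Right-Hand Sides

Fix an optimal loading $Y$ of MA. In a given state, let $I$ be the set of subcarriers on which $Y_i$ is live. A state of depth $j$ is *faithful* if:

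- (F1) $\omega_l(Y_I)\le L^3$ for every $l$;
- (F2) at most $jL^3r$ active subcarriers are outside $I$;
- (F3) at most $6jLk$ subcarriers are outside $I$.

The initial state is faithful. In a faithful state, every loading that differs from $Y$ on at most $L^8r$ subcarriers is admissible, because $\beta_j\ge2L^8$.

A *guide* consists of a set $U\subseteq I$ with $|U|\le g^4$, a power of two $E_0$, and, for $s=1,2$, a nonempty set $\Pi_s\subseteq V$ and a loading $Z_s$ that agrees with $Y$ on $I\setminus U$. We require that $\rho_\pi\le E_0$ for all $\pi\in\Pi_s$ at $Z_s$, and also at $d+1$ loadings that have affinely independent sums and each differ from $Z_s$ on at most one subcarrier. Guides are used only in the analysis.

In the next two lemmas, $I$ and $\rho$ refer to the state before the reduction.

**Lemma 6:** Consider a guide in a faithful state with $d\ge1$. There are a power of two $E\in[E_0,gE_0]$, a number $\sigma\in[1,|T|]$, and an event of probability at least $(\sigma/|T|)^4/18$ on which $t_1,t_2$ are interior and the following hold.

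(a) $\Pi_s\subseteq\Pi(t_s,E)$ for $s=1,2$.

(b) At every scale $E'\ge E$, Step 1 deletes $Y_i$ on at most $L^3r$ subcarriers, and every accepted reduction gives a faithful state.

(c) At scale $E$, for every $\theta$, the old coordinates of the points of $T'$ take at most $\sigma$ values. Every admissible $x$ of the new state has total reduced power at most $L^9E$ on the unblocked subcarriers, for all $\pi\in\Pi_1\cup\Pi_2$.

**Proof:** Put
$$C_s(E)=\{t\in\Omega:\Pi_s\subseteq\Pi(t,E)\},\qquad n_s(E)=|T\cap C_s(E)|.$$
By (3), $x_t$ minimizes every $\rho_\pi$ among continuous loadings with sum $t$. Hence $C_s(E)$ is compact and convex. For $E\ge E_0$, it contains $a(Z_s)$ and $d+1$ affinely independent integer points.

The function $F(E)=\log\big(|T|^2/(n_1(E)n_2(E))\big)$ takes values in $[0,2L^2]$. Along $E_0,L^9E_0,L^{18}E_0,\dots$, the quantity $F+1$ cannot be more than halved $3\log L$ times in succession. So some $E\le gE_0$ in this sequence satisfies
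$$F(E)\le2F(L^9E)+1.$$
Put $\sigma=\sqrt{n_1(L^9E)\,n_2(L^9E)}$ and $\varepsilon=1/(4L)$. The event is that, for both $s$, the point $t_s$ lies in the relative interior of $\varepsilon a(Z_s)+(1-\varepsilon)C_s(E)$. By Lemma 4, its probability is at least $2^{-F(E)}/9\ge(\sigma/|T|)^4/18$. On this event the points are interior and (a) holds.

For (b), write $t_s=a(x)$ with $x=\varepsilon Z_s+(1-\varepsilon)x_{t'}$ and $t'\in C_s(E)$. Applying (3) to a member of $\Pi_s$ gives $c(x)-c(x_{t_s})\le E$. Every $\pi\in\Pi(t_s,E')$ therefore has $\rho_\pi(x)\le2E'$, and so $\rho_\pi(Z_s)\le8LE'$. Thus

$$\omega_{t_s,E'}(Z_s)\le8L(L+1)\le L^3/4.\tag{5}$$

The new weight of $Y_{I\setminus U}$ is at most $L^3/2$. Hence Step 1 deletes $Y_i$ on at most $L^3r/2+g^4\le L^3r$ subcarriers. The surviving formats of $Y_U$ have weight at most $g^4/r$, which gives (F1). Steps 2 and 3 of an accepted reduction only freeze subcarriers, and freeze at most $4Lk+k$. This gives (F2) and (F3).

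For (c), note that $Z_1$ and $Z_2$ differ on at most $L^4r+g^4$ subcarriers. By (5), at most $L^3r/2$ of the others are blocked. So fewer than $L^7r$ subcarriers are blocked.

Let $x$ be admissible in the new state. Let $x^{(s)}$ be $x$ with the formats of $Z_s$ on the blocked subcarriers. Since $\beta_j-\beta_{j+1}=L^7$, it is admissible in the old state. Also $\omega_{t_s,E}(x^{(s)})\le3L^8+L^3$ and $\omega_{t_s,E}(x_{t_s})\le L+1$. By (a) and (4),
$$\rho_\pi(x^{(s)})\le L^9E\qquad(\pi\in\Pi_s).$$
Thus $a(x^{(s)})\in C_s(L^9E)$. In the old coordinates, $a(x^{(s)})-a(x)$ is a fixed integer vector. The number of values in (c) is therefore at most $\min_s n_s(L^9E)\le\sigma$. □

### 4.4 Existence of an Accepted Reduction

**Lemma 7:** A faithful state with more than $L$ active subcarriers has a guide such that, on the event of Lemma 6, the reduction at scale $E$ is accepted for some $\theta\in\Theta$. Moreover, $|\log E|$ is polynomially bounded in $n$.

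**Proof:** Choose $\pi\in V$ and $U\subseteq I$ with $|U|\le g^4$ to minimize $\rho_\pi(Y_{I\setminus U})$, and call the minimum $h_0$. For fixed $U$ this is a linear program, so we may take $\pi$ of polynomial bit length.

Let $h_1$ be the least number such that the moves between formats with $\rho_\pi\le h_1$ span $V$ and come from more than $L$ subcarriers. We have $h_1>0$. Otherwise, take $d+1$ such moves from distinct subcarriers. By Cramer's rule they satisfy a nontrivial integer relation with coefficients of absolute value at most $2^L$. By (3) their power differences satisfy the same relation, contrary to (2).

Put
$$h=\max\{h_0,h_1\},\qquad w=h/g^7,\qquad v=g^3h/r=h/g^{10}.$$
Let $f(\pi')=\rho_{\pi'}(Y_{I\setminus U})$ and $\Pi^*=\{\pi'\in V:f(\pi')\le2h\}$. Let $\|\eta\|$ be the maximum of $|\eta\cdot u|$ over all moves $u$. The reduced power of a format changes by at most $\|\pi'-\pi\|$ when $\pi$ is replaced by $\pi'$.

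In both cases below, the $d+1$ loadings of the guide are obtained by switching at most one subcarrier to a format with $\rho_\pi\le h_1$. The bound on $|\log E|$ follows from the bit length of $h$.

**Case 1: some $\pi'\in\Pi^*$ has $\|\pi'-\pi\|=v$.** Take $\Pi_1=\{\pi\}$ and $\Pi_2=\{\pi'\}$. Complete $Y_{I\setminus U}$ to $Z_1$ and $Z_2$ by formats of zero reduced power for the respective price. Take $E_0\in[4h,8h)$. This is a guide.

Apply (3) and (4) to both prices. Every move $u$ that survives Step 1 has
$$|(\pi'-\pi)\cdot u|\le8E/r<v/g.$$
Some old move attains $v$, so the surviving moves are not full. The reduction with $\theta=0$ is accepted.

**Case 2: there is no such $\pi'$.** By convexity, $\|\pi'-\pi\|<v$ on all of $\Pi^*$. Take $\Pi_1=\Pi_2=\Pi^*$. Complete $Y_{I\setminus U}$ to $Z_1=Z_2$ by formats with $\rho_\pi=0$. By (F2), its reduced power on $\Pi^*$ is at most $2h+(L^4r+g^4)v$. We obtain a guide with $E_0\in[3L^4g^3h,\,6L^4g^3h)$, and so $E\le g^5h$.

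If the moves left after Step 2 are not full, then $\theta=0$ is accepted. Assume that they are full. Each of the $2k$ spanners then generates a sublattice of index less than $g$, and every old move has coefficients of absolute value at most $2g$ in its basis. The rest of the proof has five parts.

*(i) Cheap formats.* Call a live format of the old state *cheap* if $\rho_\pi\le w$. Its reduced power is then at most $2w$ throughout $\Pi^*$. Call a subcarrier *exceptional* if it is active after Step 1 and either lies outside $I$ or retains a format that is not cheap.

By (4), the values of $\rho_\pi$ on the surviving formats of one subcarrier differ by at most $4E/r\le w/2$. An exceptional subcarrier in $I\setminus U$ has therefore lost $Y_i$ in Step 1, or has $\rho_\pi(Y_i)>w/2$. The number of exceptional subcarriers is at most
$$L^4r+g^4+L^3r+2g^7\le k/2.$$
More than $L$ spanners avoid them. Hence $h_1\le w$, and so $h=h_0$.

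For $i\in I$, put $W_i=Y_i$ if $i\notin U$ and $Y_i$ is cheap. Otherwise let $W_i$ be a format with $\rho_\pi=0$. Comparing terms and using $v\le w$ gives
$$\rho_{\pi'}(W)\le f(\pi')+f(\pi)+|U|v\le4h\qquad(\pi'\in\Pi^*).$$

*(ii) Lifting.* Apply Lemma 2 to the vectors $a(o)-a(W_i)$, where $i\in I$ and $o\ne W_i$ is cheap, grouped by subcarrier. Some spanner avoids both the exceptional and the deleted subcarriers. So $\Gamma=\varphi(\mathbb Z^m)$ has index less than $g$ in the lattice of old moves.

Consider the vectors $a(Y_i)-a(W_i)$ of the undeleted subcarriers of $I$. Repeatedly remove a nonempty subfamily with sum in $\Gamma$, until fewer than $g$ vectors remain. This is possible by the pigeonhole principle on partial sums. Let $U'$ consist of the subcarriers of the remaining vectors, together with those deleted by Lemma 2. Then

$$a(Y_{I\setminus U'})-a(W_{I\setminus U'})\in\Gamma.\tag{6}$$

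Choose a reserve $G$ outside $U'$ by Lemma 3. Let $J$ be $I\setminus U'$ without the subcarriers of $G$. We have $|U'|+|G|\le g^4$. Write $\tilde a(o)$ for the lift of $a(o)-a(W_i)$, with $\tilde a(W_i)=0$.

Let $\mathcal X$ be the set of continuous loadings of $J$ on cheap formats that have $\rho_{\pi'}\le6h$ for all $\pi'\in\Pi^*$. Put
$$\mathcal Z=\mathrm{conv}\{\pm\tilde a(x):x\in\mathcal X\}.$$
Changing $W_J$ to cheap formats on at most $g^7$ subcarriers gives a member of $\mathcal X$. In particular, $\mathcal Z$ has dimension $m$ by Lemma 2(a).

At least $g^6$ spanners consist of moves between cheap formats in $J$. Expand an old move $u$ in each of $g^6$ such bases, and add the expansions. This writes $g^6u$ as a combination of vectors $a(o)-a(W_i)$ on at most $Lg^6$ subcarriers, with absolute coefficients summing to at most $4Lg$ on each. The positive and negative parts, divided by $4Lg$, define members of $\mathcal X$. Therefore

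$$u\in 8Lg^{-5}\,\varphi(\mathcal Z)\qquad\text{for every old move }u.\tag{7}$$

*(iii) A continuous loading with room to move.* Choose $x^1,\dots,x^m\in\mathcal X$ to maximize the absolute determinant of the vectors $\tilde a(x^l)$. Let $\bar x$ be the average of $W_J,x^1,\dots,x^m$. Points of $\mathcal Z$ have coefficients in $[-1,1]$ in this basis, so

$$\tilde a(\bar x)+\frac{1}{m(m+1)}\,\mathcal Z\subseteq\tilde a(\mathcal X).\tag{8}$$

Extend $\bar x$ to $I$ by formats with $\rho_\pi=0$. Its reduced power on $\Pi^*$ is then at most $7h$. Consider
$$\Phi(\pi')=\rho_{\pi'}(Y_I)-\tfrac1{16}\rho_{\pi'}(\bar x).$$
This function is convex, since it is an affine function plus $\frac{15}{16}\sum_{i\in I}\max_o(\pi'\cdot a(o)-c(o))$. On the boundary of the compact set $\Pi^*$ we have $f=2h$, so there
$$\Phi(\pi')-\Phi(\pi)\ge h-|U|v-7h/16>0.$$
Hence $\Phi$ has a global minimizer $\pi^*$ inside $\Pi^*$.

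The subgradient condition at $\pi^*$ gives a continuous loading $x^*$ of $I$, supported on formats with $\rho_{\pi^*}=0$, such that $z=\frac1{16}\bar x+\frac{15}{16}x^*$ has $a(z)=a(Y_I)$. The formats of $x^*$ are cheap, because $v\le w$.

Modify $z$ to $z'$ as follows. On $U'$, use $Y$. On each subcarrier of $G$, mix $W_i$ and the reserve format equally. By (7), there is $\tilde e\in L^{-3}\mathcal Z$ with $\varphi(\tilde e)=a(Y_I)-a(z')$. Put $p=\tilde a(z'_{I\setminus U'})$. Then $\varphi(p+\tilde e)$ is the vector in (6). So the affine space $p+\tilde e+\ker\varphi$ contains integer points.

*(iv) The set $p+\tilde e+L^{-3}(\mathcal Z\cap\ker\varphi)$ contains no integer point.* Suppose it contains an integer point $q$. Then $q-p\in2L^{-3}\mathcal Z$. By (8), we can replace $\bar x_J$ by another member of $\mathcal X$ so that the mixture on $J$ has lifted sum $q-\frac12\sum_G\tilde u$. Its reduced power at $\pi^*$ is at most $6h/16$.

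Among continuous loadings of $J$ on cheap formats with this lifted sum, take a basic solution that minimizes $\rho_{\pi^*}$. It is fractional on at most $m$ subcarriers. Round these to cheap formats. The error is a combination of lifts with absolute coefficients summing to at most $2m\le4L$, and Lemma 3 corrects it.

We obtain a loading $y$ of $I\setminus U'$ with $\tilde a(y)=q$. Hence $a(y)=a(Y_{I\setminus U'})$. Optimality of $Y$ and (3) give
$$\rho_{\pi^*}(Y_{I\setminus U'})\le\rho_{\pi^*}(y)\le 6h/16+2w(m+|G|)<h.$$
This contradicts the definition of $h_0=h$.

*(v) The accepted functional.* By (iii) and (iv), $\ker\varphi\ne0$. Flatness gives a nonzero integral functional on $\mathbb Z^m\cap\ker\varphi$ of absolute value at most $L^6$ on $\mathcal Z\cap\ker\varphi$. This lattice is a direct summand of $\mathbb Z^m$, so the functional has an integral extension $\ell$. By the Hahn–Banach theorem it also has a real extension bounded by $L^6$ on $\mathcal Z$. The two extensions agree on $\ker\varphi$. Hence, for some functional $\theta^*$ on $V$,

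$$|\ell-\theta^*\circ\varphi|\le L^6\quad\text{on }\mathcal Z.\tag{9}$$

Call $i\in J$ *regular* if $|\ell-\theta^*\circ\varphi|\le\delta/4$ on all its lifts. Switching more than $4L^6/\delta$, but at most $g^7$, subcarriers of $W_J$ to violating formats of the same sign would contradict (9). So at most $64L^6g^2$ members of $J$ are not regular. By Lemma 2(a), the lifts of the regular subcarriers span $\mathbb R^m$.

Choose $\theta$ from one of the classes of $\Theta$, within $\delta/2$ of $\theta^*$ on all moves. The choice of representative does not affect (A1)-(A3).

A regular subcarrier that is not exceptional is not frozen in Step 3. If it is active, its new coordinate is $\ell(\tilde a(o))$ plus a constant. There are at most $k$ other active subcarriers. This proves (A1).

Suppose (A2) fails. Then the remaining moves are full, and the new coordinate on them is given by a linear functional $\theta'$. By fullness, $|\theta-\theta'|\le g\delta$ on all old moves, and the values of $\theta'$ on them have denominators less than $g$. Every lift $\tilde u$ of a regular subcarrier satisfies
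$$|\ell(\tilde u)-\theta'(\varphi(\tilde u))|\le(g+1)\delta<1/g,$$
so the two values are equal. Thus $\ell=\theta'\circ\varphi$. This is impossible, because $\ell$ does not vanish on $\ker\varphi$.

For (A3), let $x$ be admissible in the new state. Let $J'$ consist of the regular, nonexceptional subcarriers that are still active. By Lemma 6(c), $\rho_{\pi'}(x_{J'})\le L^9E\le g^6h$ on $\Pi^*$. The continuous loading equal to $W+g^{-6}(x-W)$ on $J'$, and to $W$ on the rest of $J$, therefore belongs to $\mathcal X$. By (9),
$$|(\ell-\theta^*\circ\varphi)(\tilde a(x_{J'}))|\le L^6g^6.$$
Now take two admissible continuous loadings with equal sums in the old coordinates. The $\theta^*$ terms cancel in total, so we may subtract them subcarrier by subcarrier from the difference of the new coordinates. The set $J'$ then contributes at most $2L^6g^6$, and each other active subcarrier at most $2\delta$. The difference is at most $2L^6g^6+k\le2k$. □

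### 4.5 Computational Complexity

**Proof of Theorem 1:** We claim that a run started at a faithful state of depth $j$ reaches a faithful final state with probability at least
$$|T|^{-4}g^{-57(D-j)}.$$
We use downward induction on $j$. The claim is clear if at most $L$ subcarriers are active. Otherwise Lemma 7 gives an accepted reduction, so $j<D$ by the count in Lemma 5.

Take $E$ and $\sigma$ from Lemma 6 for the guide of Lemma 7. With probability at least
$$\frac{(\sigma/|T|)^4}{18(L^2+1)},$$
the event of Lemma 6 occurs and $2^\phi$ is the least power of two that is at least $g^{14}\sigma$.

The reduction of Lemma 7 then has $|T'|\le g^{14}\sigma\le2^\phi$, by Lemma 6(c) and (A3). The algorithm therefore applies a reduction at some scale $E'\ge E$. By Lemma 6(b) the next state is faithful, and its grid set has at most $2g^{14}\sigma$ points. By induction, the success probability is at least
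$$\frac{(\sigma/|T|)^4}{18(L^2+1)}\,(2g^{14}\sigma)^{-4}g^{-57(D-j-1)}\ \ge\ |T|^{-4}g^{-57(D-j)}.$$

In a faithful final state, $X$ differs from $Y$ on at most $6L^2k+L\le L^8r$ subcarriers. The dynamic program then finds an optimum. A single run thus succeeds with probability at least
$$(g^{14}b)^{-4K}g^{-57D}=2^{-O(K\log g+L)}.$$
Repeat the run the reciprocal of this many times, and return the cheapest output. Lemma 5 and (1) give the stated time. □

**Remark:** Knop, Pilipczuk and Wrochna [16] reduce 3-SAT instances of size $s$ to nonnegative integer feasibility with a 0-1 matrix, $O(s/\log s)$ equations, and polynomially bounded right-hand sides. These systems are instances of MA with $b=1$. A running time of $2^{o(K\log K)}n^{O(1)}$ would therefore give a subexponential algorithm for 3-SAT. The exponent in Theorem 1 is within a factor $O(\log K)$ of this barrier.

## 5. Transform Method for RA Problem

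**Theorem 2:** Problem RA can be solved within the time bound of Theorem 1, with the same guarantee.

**Proof:** Append the number of bits $\|a(o)\|_1\le Kb$ to each bit vector. For each user, add $Nb$ dummy subcarriers with two formats of zero power: the zero vector and the unit vector of that user. Both have appended coordinate 0. Raise the user's target by $Nb$. The resulting equations express $\sum_{i\in S}a(o_i)\ge R$.

For each target $0,\dots,NKb$ of the appended coordinate, solve MA by Theorem 1. Return the loading for the largest target whose original power is at most $P$. Every such loading is feasible, and the answer is optimal whenever the call for the optimal target succeeds. Replacing $(K,b)$ by $(K+1,Kb)$ does not change the form of the bound. □

**Remark:** Theorem 1 applies to every integer program that chooses one vector from each of $N$ lists subject to $K$ equations with bounded entries.

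One example is Closest String over an arbitrary alphabet. Positions are subcarriers, the letters in a position are its formats, and a bit vector records which of the $K$ strings a letter mismatches. Dummy subcarriers turn the distance bounds into equations. This gives a randomized $2^{O(K\log^2K)}n^{O(1)}$ algorithm, compared with $K^{O(K^2)}n^{O(1)}$ in [6].

Lists of two vectors give 0-1 programs, so the hypothesis of [8] does not hold for randomized algorithms.

## 6. Conclusion

We have shown that solutions of continuous problems can be transformed into an exactly optimal multiuser loading for arbitrary power tables, with an exponent nearly linear in the number of users.

The method is randomized, and its constants are far too large for direct use. It treats a single total power objective or budget, and does not cover separate real-valued budgets for the users. We have not removed the last factor $\log K$. Whether a deterministic algorithm with running time $(2Kb)^{O(K)}n^{O(1)}$ exists is left open.
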